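# Private Confidence Intervals Are Harder than Private Answers: A Dichotomy for COUNT DISTINCT Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sun, Dong, and Yi equipped three standard differentially private mechanisms with confidence intervals (CIs). In each case, the interval is about as cheap to compute as the noisy answer. We ask whether this is always possible, and settle the question for counting the distinct outputs of a self-join-free conjunctive query. At confidence $1-1/n$, our benchmark is the change in the count that $O(\log n)$ tuple updates can cause, which determines the best CI width on each instance. We show that (1) every such query has a polynomial-time private answer whose error is within a polylogarithmic factor of the benchmark; (2) if the query has no *hard atom*, a simple syntactic pattern, the same holds for a private CI; and (3) if it has one, no polynomial-time private CI comes within a factor $\exp((\log n)^{1-\gamma})$, for any $\gamma>0$, under the randomized Almost-Exponential Time Hypothesis. A single join can already be hard. At constant confidence, the gap disappears for every query.

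## 1 INTRODUCTION

Suppose an analyst wants the number of products that are stocked in at least one open warehouse:

```
SELECT count(DISTINCT Stock.Product)
FROM Stock, Open
WHERE Stock.Warehouse = Open.Warehouse;
```

One tuple can change this count by a large amount, so a useful differentially private (DP) mechanism must adapt its noise to the database. The noise scale is then itself private, and the analyst cannot tell how far to trust the answer. Sun, Dong, and Yi [24] addressed this by releasing a private *confidence interval (CI)* for the true answer $Q(D)$. They gave such intervals for the exponential mechanism, the sparse vector technique, and smooth sensitivity. Each interval reuses the computation of the underlying mechanism, so it is efficient whenever that mechanism is.

This suggests a general question. *If an accurate private answer can be computed efficiently, and a comparably narrow private CI exists, can such a CI be computed efficiently?*

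There is a reason to doubt it. A narrow private CI is a certificate of stability. It must also cover the answers on nearby databases, so it shows that no few updates can change the count by much. In the example, it shows that no small set of warehouses is the only source of many products. A point answer makes no such claim. We prove that this difference has a computational cost, and we determine which queries incur it.

### 1.1 Our Contributions

Let $Q$ count the distinct outputs of a fixed self-join-free conjunctive query (CQ) with $m$ atoms, on databases with at most $n$ tuples. Let $\omega(D,t)$ be the largest change in $Q(D)$ caused by at most $t$ insertions and deletions. This is the local modulus of continuity [3].

For constant $\varepsilon$ and failure probability $\beta=1/n$, the best CI width on $D$ is, up to a factor of 2, $\omega(D,\Theta(\log n))$. It is attained in quasi-polynomial time (Proposition 2.3). We say that a CI mechanism has *overhead* $\rho$ if, for some constant $c$, all large $n$, and every $D$, its width is at most
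$$\rho\cdot\bigl(1+\omega(D,\log^c n)\bigr)$$
with probability at least $0.9$.

Definition 4.1 divides the queries into *easy* and *hard* ones by their syntax. Table 1 gives examples.

**Theorem 1.1.** *Fix a self-join-free CQ and a constant $\varepsilon\in(0,1]$.*

1. *There is a polynomial-time $\varepsilon$-DP answer with error $O(\log^m n)\cdot\omega(D,m)$ with probability $1-1/n$.*
2. *If the query is easy, there is a polynomial-time $\varepsilon$-DP CI with confidence $1-1/n$ and overhead $O(\log^{m+1}n)$.*
3. *If the query is hard, no polynomial-time $\varepsilon$-DP CI with confidence $1-1/n$ has overhead $\exp((\log n)^{1-\gamma})$, for any constant $\gamma>0$, unless randomized Almost-ETH fails.*
4. *For any constant confidence level, there is a polynomial-time $\varepsilon$-DP CI with polylogarithmic overhead, whether the query is easy or hard.*

**Table 1: Examples. The first row is the SQL query above.**

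| Join | Counted variables | Class |
|---|---|---|
| $R_1(x,y),R_2(y)$ | $x$ | hard |
| $R_1(x,y),R_2(y)$ | $y$ | easy |
| $R_1(x,y),R_2(y,z)$ | $x,z$ | easy |
| $R_1(x,y),R_2(y,z),R_3(x,z)$ | $x,z$ | hard |
| $R_1(x,y),R_2(y,z),R_3(x,z),R_4(x),R_5(z)$ | $x,z$ | easy |
| any | all | easy |

The answer in part 1 is also a valid right endpoint for a CI, so all the difficulty lies in the left endpoint.

The theorem also bears on a contrast noted in [24]. Their smooth-sensitivity CI, the one they apply to general CQs, depends polynomially on $1/\beta$, while their other CIs depend on it logarithmically. By part 3, an almost polynomial dependence on $1/\beta$ is unavoidable for efficient CIs on hard queries.

### 1.2 The Hardness Assumption

A quasi-polynomial algorithm exists, so part 3 calls for an assumption about running times that is finer than $\mathrm{P}\ne\mathrm{NP}$. The Exponential Time Hypothesis was recently reported to be refuted (see [16]), and we do not use it. We use Manurangsi's weaker *Almost-ETH* [19], taken for randomized algorithms: for no constant $\gamma>0$ can 3SAT on $\nu$ variables be decided in time $O(2^{\nu^{1-\gamma}})$. Theorem 5.4 states the underlying reduction without any assumption.

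### 1.3 Other Related Work

For CQs without projection, residual sensitivity [9, 10] gives efficient and nearly instance-optimal answers, and [24] turns them into CIs. Dong and Yi [10] extend residual sensitivity to projections, without an optimality guarantee. They also rule out constant-factor neighborhood optimality in root-mean-square error for our example query, in a model that allows public relations. This is consistent with part 1, which is a high-probability bound with a polylogarithmic factor.

Linear programs have been used for projections under user-level DP [6, 8, 12]. The usual error bounds for efficient mechanisms charge a tuple or user for every output it helps to produce, even outputs that have many other derivations. This can far exceed our benchmark. If $\sqrt n$ products are each stocked in the same $\sqrt n$ open warehouses, the charge is $\sqrt n$, while $\omega(D,t)\le t$ for all $t<\sqrt n$.

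Knop and Steinke [18] give lower confidence bounds for distinct counts under user-level DP, where upper bounds are impossible. Humphries et al. [15] continue the study of private intervals for the median. Hu et al. [14] prove a dichotomy for removing a given number of outputs with the fewest deletions. Their problem is exact and has no insertions, and its boundary is different: queries without projection can be hard for it. We know of no earlier computational separation between private answers and private CIs for database queries.

Our lower bound passes through Densest $k$-Subhypergraph. Under the Strongish Planted Clique Hypothesis, this problem has no fixed-parameter $2^{o(k)}$-approximation [20], even a bicriteria one [2]. Manurangsi [19] proves hardness for graphs, with large $k$, under Almost-ETH. We need $k\le\log n$ together with a gap that is almost polynomial in $n$. These statements do not provide that, so we prove it directly.

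## 2 PRELIMINARIES

### 2.1 Notation

A query $q$ has $m$ *atoms*, each naming a different relation. We treat an atom as a nonempty set of variables, and write $\mathrm{Var}$ for the union of the atoms. The counted variables form the *head* $H\subseteq\mathrm{Var}$. The other variables are *existential*. Values come from an infinite domain.

An instance $D$ is a finite set of tuples, each belonging to one atom and assigning values to its variables. We write $\mathrm{adom}(D)$ for the set of values in $D$. A *witness* is an assignment $w$ to $\mathrm{Var}$ with $w|_A\in D$ for every atom $A$, and its *output* is $w|_H$. Let $q(D)$ be the set of outputs and $Q(D)=|q(D)|$.

Let $d(D,D')=|D\triangle D'|$, and define
$$\omega(D,t)=\max_{D':\,d(D,D')\le t}|Q(D')-Q(D)|.$$
Inputs have at most $n\ge3$ tuples, where $n$ is public. The instance $D'$ in this maximum may be larger. On inputs, $Q(D)\in[N]=\{0,\dots,N\}$ for $N=n^m$. Hidden constants may depend on $q$, and logarithms are natural.

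For a set $E$ of atoms, a *pinning* $\sigma$ of $E$ chooses one tuple $\sigma_A$ for each $A\in E$. These tuples need not be in $D$. Let $D[\sigma]$ be $D$ with the relation of each $A\in E$ replaced by $\{\sigma_A\}$. For $E=\emptyset$ this is $D$ itself.

The set $q(D[\sigma])$ is monotone in $D$ and is contained in $q(D\cup\sigma)$. Inserting a tuple $a$ of atom $A$ leaves it unchanged if $A\in E$. If $A\notin E$, then
$$q((D+a)[\sigma])=q(D[\sigma])\cup q(D[\sigma,a]).\tag{1}$$
Up to renaming values outside $\mathrm{adom}(D)$, there are only $n^{O(1)}$ pinnings.

### 2.2 Differential Privacy

A mechanism $\mathcal M$ is *$\varepsilon$-DP* if $\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]$ for every event $O$ and all inputs with $d(D,D')=1$. All relations are private. Replacing a tuple, as in [24], counts as two steps.

We use three standard facts [11]. Privacy budgets add under composition. Inputs at distance $j$ satisfy the DP inequality with factor $e^{j\varepsilon}$ (group privacy). Adding $\mathrm{Lap}(\alpha/\varepsilon)$ to a function of sensitivity $\alpha$ is $\varepsilon$-DP. As is customary, we treat sampling from Laplace distributions and explicit finite distributions as exact.

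A *$(1-\beta)$-CI* contains $Q(D)$ with probability at least $1-\beta$ on every input $D$. Throughout, $\varepsilon\le1$, $\beta\le0.1$, and
$$k:=2\left\lceil\frac4\varepsilon\log\frac{2(N+1)}\beta\right\rceil .$$

The next lemma is a form of the shifted inverse mechanism of Fang, Dong, and Yi [12].

**Definition 2.1.** Functions $F_0,\dots,F_k$ are *rising* if $F_t(D')\le F_{t+1}(D)$ whenever $d(D,D')\le1$. They are *falling* if the reverse inequalities hold.

**Lemma 2.2 ([12]).** *Let $F_0,\dots,F_k$ be rising or falling, with values in $[N]$. There is an $(\varepsilon/2)$-DP mechanism $\mathrm{SI}(F)$ whose output lies between $F_0(D)$ and $F_k(D)$ with probability at least $1-\beta/2$. Given the values $F_t(D)$, it takes time polynomial in $N$ and $k$.*

*Proof.* Let $u(D,y)$ be the smaller of $|\{t:F_t(D)\le y\}|$ and $|\{t:F_t(D)\ge y\}|$. Both counts have sensitivity 1 by Definition 2.1. So sampling $y\in[N]$ with probability proportional to $e^{\varepsilon u(D,y)/4}$ is $(\varepsilon/2)$-DP [21]. The score exceeds $k/2$ at $F_{k/2}(D)$ and is zero outside the required range. The failure probability is therefore at most $(N+1)e^{-\varepsilon k/8}\le\beta/2$. □

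The following routine consequence justifies our benchmark.

**Proposition 2.3.** *There is an $\varepsilon$-DP $(1-\beta)$-CI that runs in time $(n+k)^{O(k)}$ and has width at most $2\omega(D,k)$ with probability $1-\beta$. Conversely, let $k_0=\frac1\varepsilon\log\frac1{4\beta}$. On every $D$ with $|D|\le n-k_0$, every $\varepsilon$-DP $(1-\beta)$-CI has width at least $\omega(D,k_0)$ with probability at least $1/2$.*

*Proof.* For the upper bound, compute by exhaustive search the maximum (capped at $N$) and the minimum of $Q$ within distance $t$ of $D$. These sequences are rising and falling, respectively. Apply Lemma 2.2 to each.

For the lower bound, let $D'$ attain $\omega(D,k_0)$. The interval computed on $D$ misses $Q(D)$ with probability at most $\beta$. By group privacy, it misses $Q(D')$ with probability at most $e^{\varepsilon k_0}\beta=1/4$. □

## 3 PRIVATE ANSWERS

### 3.1 Private Upper Bound for General Queries

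We look for an efficiently computable rising sequence that stays close to $Q$. Residual sensitivity [9] bounds the effect of $t$ insertions by a polynomial in $t$ whose coefficients are maxima over pinnings. With projection, this overcharges, because a pinning may derive outputs that are already present. Subtracting the present outputs does not help, since the result could then jump upward after a deletion.

Our solution is to let a linear program pay for outputs in advance, whether they are present or not. A *payment* $\pi$ is a finitely supported function from assignments of $H$ to $[0,1]$. Define
$$M_E(D,\pi)=\max_{\sigma\text{ pinning }E}\ \sum_{o\in q(D[\sigma])}(1-\pi(o)),$$
$$F_t(D)=\inf_\pi\Bigl(\sum_o\pi(o)+\sum_E t^{|E|}M_E(D,\pi)\Bigr).\tag{2}$$
Here $E$ ranges over all sets of atoms, including $\emptyset$, and $0^0=1$. Also let
$$U(D)=\max_\sigma|q(D[\sigma])\setminus q(D)|,$$
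where the maximum is over all pinnings. Since $q(D[\sigma])\subseteq q(D\cup\sigma)$, we have $U(D)\le\omega(D,m)$.

**Lemma 3.1.** *The functions $F_t$ are rising and computable in polynomial time, and*
$$Q(D)\le F_t(D)\le Q(D)+(t+1)^mU(D).$$

*Proof.* The term $E=\emptyset$ and the total payment add up to at least $Q(D)$. This gives the lower bound. Taking $\pi$ to be the indicator of $q(D)$ gives the upper bound.

For the rising property, fix $\pi$. If $D'\subseteq D$, then $M_E(D',\pi)\le M_E(D,\pi)$ for all $E$, and we are done. Otherwise $D'=D+a$ for a tuple $a$ of some atom $A$. Then $M_E$ is unchanged when $A\in E$. When $A\notin E$, (1) gives
$$M_E(D',\pi)\le M_E(D,\pi)+M_{E\cup\{A\}}(D,\pi).$$
Substitute these bounds into the objective for $F_t(D')$. The coefficient of $M_E(D,\pi)$ is $t^{|E|}$ if $A\notin E$, and $t^{|E|}+t^{|E|-1}$ if $A\in E$. Both are at most $(t+1)^{|E|}$. Hence $F_t(D')\le F_{t+1}(D)$.

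For the running time, let $\pi'$ be the restriction of $\pi$ to assignments with all values in $\mathrm{adom}(D)$. Given a pinning $\sigma$, injectively rename its values outside $\mathrm{adom}(D)$ to new values that do not occur in the support of $\pi$. This fixes the outputs over $\mathrm{adom}(D)$ and moves all others outside the support of $\pi$. So the sum for the renamed pinning under $\pi$ equals the sum for $\sigma$ under $\pi'$. Thus $M_E(D,\pi')\le M_E(D,\pi)$, and $\pi'$ is at least as good as $\pi$.

For such restricted payments, only $n^{O(1)}$ pinnings matter. So (2) is a linear program of polynomial size. □

Let PayUB be the mechanism that returns $R(D)=\mathrm{SI}(\min\{N,\lfloor F_t\rfloor\})$. Rounding and capping preserve the rising property and the bounds in Lemma 3.1. Lemma 2.2 then gives the following result, which proves Theorem 1.1(1).

**Theorem 3.2.** *For every query, PayUB is $(\varepsilon/2)$-DP and runs in time polynomial in $n$ and $k$. With probability at least $1-\beta/2$,*
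$$0\le R(D)-Q(D)\le(k+1)^mU(D)\le(k+1)^m\omega(D,m).$$

### 3.2 Private CI at Constant Confidence

Theorem 3.2 does not give a CI, because $U(D)$ is private. We can, however, release an upper bound on $U(D)$ by the method of [24], which adds Laplace noise to the logarithm of a smooth bound [22]. What we need is a smooth bound that is both efficient and close to the benchmark.

A *cut* of $o$ in $D$ is an inclusion-minimal set $X\subseteq D$ such that $o\notin q(D\setminus X)$. The empty set is a cut exactly when $o\notin q(D)$. Let $\mu(D,\sigma,X)$ be the number of $o\in q(D[\sigma])$ that have $X$ as a cut in $D$. With $\kappa=\lceil\log N\rceil+5$, define
$$S(D)=\max\Bigl\{1,\ \max_{\sigma,X}\kappa^{-|X|}\mu(D,\sigma,X)\Bigr\}.$$

**Lemma 3.3.** *$S(D)$ is computable in polynomial time, and $U(D)\le S(D)\le1+\omega(D,\kappa)$. Neighboring inputs satisfy $S(D')\le(\kappa+1)S(D)$.*

*Proof.* Since $\mu\le N$, only sets with $|X|\le\kappa$ matter. To list such cuts of an output, repeatedly pick a surviving witness and branch on which of its $m$ tuples to delete. This gives at most $m^\kappa=n^{O(1)}$ candidates, and each can be checked for minimality.

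The terms with $X=\emptyset$ have maximum $U(D)\le\omega(D,m)$, and $m\le\kappa$. For $X\neq\emptyset$, we have $\mu\le Q(D)-Q(D\setminus X)$. This proves the two bounds on $S(D)$.

Suppose $D'=D-a$, and let $X$ be a cut of $o$ in $D'$. Then $X+a$ contains a cut $X'$ of $o$ in $D$. The minimality of $X$ forces $X'-a=X$. Hence
$$\mu(D',\sigma,X)\le\mu(D,\sigma,X)+\mu(D,\sigma,X+a)\le\kappa^{|X|}(1+\kappa)S(D).$$

Suppose $D'=D+a$. Every cut $X$ in $D'$ contains a cut in $D$. By (1),
$$\mu(D',\sigma,X)\le2\sum_{X'\subseteq X}\kappa^{|X'|}S(D)=2(1+\kappa)^{|X|}S(D).$$
For $|X|\le\kappa$, this is at most $2e\,\kappa^{|X|}S(D)$. Finally, $2e\le\kappa+1$. □

**Theorem 3.4.** *Every query has an $\varepsilon$-DP CI, computable in time polynomial in $n$ and $k$, that with probability at least $1-\beta$ contains $Q(D)$ and has width at most*
$$(k+1)^m(\kappa+1)^{\frac4\varepsilon\log\frac2\beta}\bigl(1+\omega(D,\kappa)\bigr).$$

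*Proof.* Let $\alpha=\log(\kappa+1)$ and
$$\overline S=S(D)\exp\Bigl(\mathrm{Lap}(2\alpha/\varepsilon)+\frac{2\alpha}\varepsilon\log\frac2\beta\Bigr).$$
Return $[R(D)-(k+1)^m\overline S,\ R(D)]$.

Privacy follows from composition, since $\log S$ has sensitivity $\alpha$. With probability $1-\beta/2$, the Laplace tail bound gives $S(D)\le\overline S\le(2/\beta)^{4\alpha/\varepsilon}S(D)$. Correctness and utility now follow from Theorem 3.2 and Lemma 3.3. □

This proves Theorem 1.1(4). The bound is useless at $\beta=1/n$, which is the regime we turn to next.

## 4 EASY QUERIES

### 4.1 Hard Atoms

Fix an atom $A$. Form a graph on $\mathrm{Var}\setminus A$ by joining variables that share an atom. A component of this graph is *live* if it contains a head variable, and its variables are then also called live. A variable of $A$ is *linked* if it shares an atom with a live variable.

**Definition 4.1.** The atom $A$ is *hard* if

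- (H1) no atom is a subset of $A\cap H$;
- (H2) every head variable of $A$ is linked; and
- (H3) some existential variable of $A$ is linked.

A query is *hard* if it has a hard atom, and *easy* otherwise.

If one of these conditions fails, the outputs derived through a tuple of $A$ can be removed together or copied together. The next lemma measures the cost of doing so.

**Lemma 4.2.** *Suppose $A$ is not hard. There is a polynomial-time function $\mathrm{cost}(D,a)\ge0$, defined for all tuples $a$ of $A$ and invariant under renaming of values, such that:*

1. *it changes by at most 1 when a tuple is inserted into or deleted from $D$;*
2. *if $a\in D$ and $Q(D-a)<Q(D)$, then $\mathrm{cost}(D,a)\le1$;*
3. *if $a\in D$, then $|q(D[a])|\le\omega(D,\ m\cdot\mathrm{cost}(D,a)+m)$.*

*Proof.* In the first two cases below we set the cost to 0, so only property 3 needs proof.

*(H1) fails.* Let $B\subseteq A\cap H$ be an atom. Every output in $q(D[a])$ agrees with $a$ on $B$. Deleting the $B$-tuple $a|_B$ removes all these outputs.

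*(H2) fails.* Let $u\in A\cap H$ be unlinked, and let $Z'$ be the set of non-live variables outside $A$. All variables in $Z'$ are existential. Every atom that meets $Z'\cup\{u\}$ lies inside $A\cup Z'$.

We may assume that some witness $w_0$ uses $a$. For each witness $w$ that uses $a$, define $w'$ by copying $w_0$ on $Z'$, giving $u$ one fixed new value, and keeping $w$ elsewhere. On the atoms that meet $Z'\cup\{u\}$, the tuples of $w'$ do not depend on $w$. On the other atoms, they are already in $D$. So inserting at most $m$ tuples makes every $w'$ a witness. This creates $|q(D[a])|$ distinct new outputs.

*(H1) holds and (H3) fails.* Let $Z$ be the set of existential variables that are not live, including those in $A$. By (H1), $A$ meets $Z$. An atom that meets $Z$ has no live variable, so it lies inside $Z\cup(A\cap H)$.

Consider assignments $w$ to $Z\cup(A\cap H)$ that agree with $a$ on $A\cap H$. Call the set $\{w|_B:B\text{ meets }Z\}$ a *local witness* if it is contained in $D$. Define $\mathrm{cost}(D,a)$ as the least total nonnegative weight on the tuples of $D$ that gives every local witness weight at least 1. This is a linear program of polynomial size.

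For property 1, an insertion cannot lower the cost, and putting weight 1 on the new tuple restores feasibility.

For property 2, take an output lost by deleting $a$, and one of its witnesses, which must use $a$. If some local witness avoided $a$, we could substitute it on $Z$ and obtain a witness of the same output that avoids $a$. So all local witnesses contain $a$, and the cost is at most 1.

For property 3, delete the tuples of weight at least $1/m$ in an optimal solution. There are at most $m\cdot\mathrm{cost}(D,a)$ of them, and they meet every local witness. Every witness of an output in $q(D[a])$ contains a local witness, so all these outputs disappear. □

### 4.2 Private CI for Easy Queries

Let $q$ be easy. We use the costs to build a ladder in the style of Zhang et al. [25]. A pinning $\sigma$ is *$t$-cheap* in $D$ if at least one of its tuples has cost at most $t+1$. For $E\ne\emptyset$, let $T^t_E(D)$ be the maximum of $|q(D[\sigma])|$ over $t$-cheap pinnings of $E$, or 0 if there are none. Define
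$$\Lambda_t(D)=\sum_{E\ne\emptyset}(t+1)^{|E|}\,T_E^t(D).$$
This is computable in polynomial time by enumerating pinnings up to renaming.

**Lemma 4.3.** *The functions $\Lambda_t$ are rising. If $d(D,D')\le1$, then $Q(D')\ge Q(D)-\Lambda_0(D)$. Moreover,*
$$\Lambda_t(D)\le2(t+2)^m\,\omega\bigl(D,m(t+m+3)\bigr).$$

*Proof.* Let $d(D,D')\le1$. By Lemma 4.2(1), a pinning that is $t$-cheap in $D'$ is $(t+1)$-cheap in $D$, and so is every extension of it. Hence $T_E^t(D')\le T_E^{t+1}(D)$, unless $D'$ adds a tuple to an atom $A\notin E$. In that case, (1) gives
$$T_E^t(D')\le T_E^{t+1}(D)+T_{E\cup\{A\}}^{t+1}(D).$$
Since $(t+1)^{|E|}+(t+1)^{|E|-1}\le(t+2)^{|E|}$, summing gives $\Lambda_t(D')\le\Lambda_{t+1}(D)$.

If $Q(D')<Q(D)$, then $D'=D-a$ for some $a$, and the lost outputs lie in $q(D[a])$. By Lemma 4.2(2), $a$ is $0$-cheap. So the loss is at most $\Lambda_0(D)$.

Finally, let $\sigma$ be $t$-cheap because of its tuple $a$, and put $D^+=D\cup\sigma$. Then $\mathrm{cost}(D^+,a)\le t+1+m$ and $q(D[\sigma])\subseteq q(D^+[a])$. By Lemma 4.2(3),
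$$|q(D[\sigma])|\le\omega\bigl(D^+,m(t+m+2)\bigr)\le2\,\omega\bigl(D,m(t+m+3)\bigr).$$
The coefficients in $\Lambda_t$ sum to less than $(t+2)^m$. □

**Algorithm 1: DistinctCI.**

**Input:** $\varepsilon,\beta,n,D$

1. $R(D)\leftarrow\mathrm{PayUB}(D)$.
2. For $t=0,\dots,k$, set $L_t(D)\leftarrow\max\{0,\ Q(D)-\sum_{i<t}\Lambda_i(D)\}$.
3. $L(D)\leftarrow\mathrm{SI}(L_0,\dots,L_k)$.
4. **Return** $[L(D),R(D)]$.

**Theorem 4.4.** *For every easy query, DistinctCI is $\varepsilon$-DP and runs in time polynomial in $n$ and $k$. With probability at least $1-\beta$, its interval contains $Q(D)$ and has width at most*
$$2(k+1)^{m+1}\,\omega\bigl(D,m(k+m+2)\bigr).$$

*Proof.* For $d(D,D')\le1$, Lemma 4.3 gives
$$Q(D')-\sum_{i<t}\Lambda_i(D')\ \ge\ Q(D)-\Lambda_0(D)-\sum_{i<t}\Lambda_{i+1}(D).$$
So the functions $L_t$ are falling. Privacy follows from Lemma 2.2 and composition.

For correctness and utility, with probability at least $1-\beta/2$ we have $0\le Q(D)-L(D)\le\sum_{i<k}\Lambda_i(D)$. Bound this sum by Lemma 4.3, and bound $R(D)-Q(D)$ by Theorem 3.2. □

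This proves Theorem 1.1(2).

## 5 HARD QUERIES

For a hypergraph $(V,\mathcal E)$, let $\mathrm{den}(t)$ be the largest number of hyperedges contained in a set of at most $t$ vertices. We first show that every hard query can encode $\mathrm{den}$. We then show that $\mathrm{den}$ is hard to approximate on very small sets.

### 5.1 Encoding a Hypergraph

**Lemma 5.1.** *Let $q$ be hard, and let $(V,\mathcal E)$ have at least one hyperedge and no empty hyperedge. One can construct in polynomial time an instance $D$ with $|D|\le m|V||\mathcal E|$ and an integer $W\ge1$ such that, for all $t\ge1$:*

1. *some deletion of at most $t$ tuples lowers $Q(D)$ by at least $\mathrm{den}(t)\,W$;*
2. *$\omega(D,t)\le\bigl(\mathrm{den}(t)+O(t^{|\mathrm{Var}|})\bigr)W$.*

*Proof.* Let $A$ be a hard atom. Partition $\mathrm{Var}$ into $Y=A\cap H$, the set $Z$ of existential variables that are not live, and the live components $C_1,\dots,C_r$. By (H3), we may assume that some atom $B$ meets $C_1$ and contains a variable $z\in A\cap Z$.

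For hyperedges $g_1,\dots,g_r\in\mathcal E$ and a vertex $v\in g_1$, the *canonical witness* assigns 0 to all of $Y$, $v$ to all of $Z$, and $g_i$ to all of $C_i$. Let $D$ consist of all tuples of canonical witnesses. Each atom meets at most one $C_i$, which gives the size bound.

Every witness of $D$ is 0 on $Y$. By connectivity, it is constant on each $C_i$, with a value in $\mathcal E$. Each $C_i$ contains a head variable, so the outputs correspond exactly to $\mathcal E^r$. Put $W=|\mathcal E|^{r-1}$.

For statement 1, let $T\subseteq V$ attain $\mathrm{den}(t)$. Delete the $A$-tuples whose $z$-value is in $T$. There are at most $t$ of them, since $A\subseteq Y\cup Z$. Every remaining witness $w$ has $w(z)\notin T$, and its $B$-tuple forces $w(z)\in g_1$. So all outputs with $g_1\subseteq T$ disappear.

For statement 2, monotonicity lets us treat deletions and insertions separately.

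*Deletions.* By (H1), each tuple of $D$ carries a vertex or a hyperedge, and it carries at most one of each. Let $T$ and $\mathcal F$ be the sets of vertices and hyperedges carried by at most $t$ deleted tuples. Suppose that no $g_i$ is in $\mathcal F$ and that $g_1\not\subseteq T$. Then the output $(g_1,\dots,g_r)$ survives, through the canonical witness with $v\in g_1\setminus T$. So at most $(\mathrm{den}(t)+rt)W$ outputs are lost.

*Insertions.* Let $P$ consist of 0 and the values in at most $t$ inserted tuples, so that $|P|=O(t)$. Take a witness $w$ of the enlarged instance. Its values on $Y$ lie in $P$. Say that $C_i$ is *touched* if $w$ uses an inserted tuple in an atom that meets $C_i$.

If $C_i$ is untouched, then $w$ is constant on it, with a value in $\mathcal E$. If $C_i$ is touched, all its values lie in $P$. To see this, follow a path inside $C_i$ toward an atom with an inserted tuple. The value stays the same until the first inserted tuple is met.

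If no component is touched, (H2) puts each variable of $Y$ in an atom where $w$ uses an original tuple. Then $w$ is 0 on $Y$, and its output is old. Every new output therefore has a touched component. There are at most $2^r|P|^{|\mathrm{Var}|}|\mathcal E|^{r-1}$ such outputs. □

### 5.2 Small Dense Subhypergraphs

We start from a standard consequence of Dinur's quasi-linear PCP [7], the reduction to bounded-occurrence 3SAT [23], and the textbook reduction that replaces each clause by a triangle.

**Lemma 5.2 ([7, 23]).** *There are constants $\eta>0$ and $\Delta$ and a polynomial-time algorithm that maps a 3CNF formula with $s$ clauses to a graph $G$ of maximum degree at most $\Delta$ on $h$ vertices, where $s\le h\le s\,\mathrm{polylog}\,s$. If the formula is satisfiable (YES), $G$ has an independent set of size $h/3$. Otherwise (NO), all its independent sets have size at most $(1-\eta)h/3$.*

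Fix constants $\gamma\in(0,1/2)$ and $c\ge1$. Let $\theta=(1-\eta/2)/3$, and choose a constant $\zeta\in(0,1/4)$ small enough that
$$(e/(2\zeta))^{2\zeta}\,\theta^{1-2\zeta}\le(1-\eta/4)/3.\tag{3}$$
Set
$$b=\lceil h^\gamma\log^3h\rceil,\qquad K=\Bigl\lceil\frac h{\zeta b}\Bigr\rceil,\qquad\ell=\Bigl\lfloor\frac{h^{1-\gamma}}b\Bigr\rfloor,\qquad\lambda=\binom{10K}\ell .$$
Then $b^2=o(h)$, $K=o(h^{1-\gamma})$, and $\ell=\Theta(h^{1-2\gamma}/\log^3h)$. Also $\ell\le K$, so $\lambda\ge10^\ell$.

**Lemma 5.3.** *For large $h$, a randomized algorithm running in time $\exp(O(h^{1-\gamma}))$ maps $G$ to an $\ell$-uniform hypergraph with $|V|,|\mathcal E|\le\exp(2h^{1-\gamma})$. With probability $1-o(1)$, we have $\mathrm{den}(10K)\ge\lambda$ in the YES case and $\mathrm{den}(h^c)\le e^{-\ell}\lambda$ in the NO case.*

The construction is a randomized graph product [4]. Its small independent sets serve as hyperedges, much as small bicliques do in [20]. The gap comes from a birthday effect [1], and we count with the container algorithm of Kleitman and Winston [17].

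*Proof.* Sample $20\cdot3^bK$ *blocks*, each a sequence of $b$ independent uniform vertices of $G$. Let $V$ consist of the sampled blocks that have no two adjacent entries, treating different samples as different elements. Define a graph $\Gamma$ on $V$ by joining two blocks if an entry of one is adjacent in $G$ to an entry of the other. Let $\mathcal E$ be the family of independent $\ell$-sets of $\Gamma$. The size and time bounds follow from $(20\cdot3^bK)^\ell\le\exp(2h^{1-\gamma})$.

In the YES case, the number of blocks inside a fixed independent set of size $h/3$ is binomial with mean $20K$. With probability $1-o(1)$, it is at least $10K$. Every $\ell$-set of these blocks is a hyperedge.

We handle the NO case in three steps.

*Step 1: with probability $1-o(1)$, every $K$ vertices of $\Gamma$ induce a subgraph of maximum degree greater than $\zeta b$.*

Fix $K$ sample indices, and expose their $bK$ entries one at a time, block by block. Just before exposing an entry of block $x$, define:

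- $V_0$, the vertices of $G$ that have no neighbor among the exposed entries;
- $I$, the vertices of $V_0$ that have no neighbor in $V_0$;
- $\mathcal C$, the earlier blocks that have an entry adjacent to an exposed entry of $x$;
- $J$, the neighbors of the entries of blocks in $\mathcal C$ if $|\mathcal C|\le\zeta b$, and the empty set otherwise.

Call the new entry *ordinary* if it lands in $I\cup J$. The set $I$ is independent, and $|J|\le\Delta\zeta b^2=o(h)$. So, given the past, the entry is ordinary with probability at most $\theta$.

Suppose that the $K$ blocks all belong to $V$ and induce maximum degree at most $\zeta b$. Then $|\mathcal C|\le\zeta b$ throughout. There are two kinds of non-ordinary entries.

- The entry lies in $V_0$. Then it has a neighbor in $V_0$, which now leaves $V_0$. This happens at most $h$ times in total.
- The entry lies outside $V_0$. Then it is adjacent to an exposed entry. That entry is not in $x$, because $x\in V$. It is not in a block of $\mathcal C$, because the new entry is outside $J$. So $\mathcal C$ grows, which happens at most $\zeta b$ times per block.

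Hence at most $h+\zeta bK\le2\zeta bK$ entries are non-ordinary. By a union bound over their positions and (3), this has probability at most
$$\binom{bK}{\lfloor2\zeta bK\rfloor}\theta^{(1-2\zeta)bK}\le\Bigl(\frac{1-\eta/4}3\Bigr)^{bK}.$$
There are at most $(20e\cdot3^b)^K$ choices of indices. The total failure probability is at most $(20e(1-\eta/4)^b)^K=o(1)$.

*Step 2: every $X\subseteq V$ with $|X|\ge2K$ has edge density at least $p:=\zeta b/(2K)$ in $\Gamma$.*

From a set of $2K$ vertices, Step 1 lets us remove a vertex of degree greater than $\zeta b$, and repeat this $K$ times. The set therefore spans at least $\zeta bK\ge p\binom{2K}2$ edges. Averaging over the $2K$-subsets of $X$ proves the claim.

Note that $p=\Theta(b^2/h)<1$. It follows that a vertex of maximum degree in $\Gamma[X]$, together with its neighbors, makes up at least a $p$ fraction of $X$.

*Step 3: counting hyperedges.*

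Fix $T\subseteq V$ with $|T|\le h^c$, and a hyperedge $g\subseteq T$. Start with $X=T$ and $P=\emptyset$. While $|X|\ge2K$, take a vertex of maximum degree in $\Gamma[X]$, breaking ties in a fixed order. If it is not in $g$, discard it from $X$. If it is in $g$, move it from $X$ to $P$ and discard its neighbors.

Since $g$ is independent, the final sets satisfy $g\subseteq P\cup X$ and $|X|<2K$. The final $P$ determines the final $X$, because an examined vertex is in $g$ exactly when it ends up in $P$. By Step 2, each addition to $P$ multiplies $|X|$ by at most $1-p$. Hence
$$|P|\le f:=\lceil(c\log h)/p\rceil=O(h\log h/b^2).$$
For large $h$, we have $f\le K$. The number of possible sets $P$ is at most
$$(h^c+1)^f=\exp\bigl(O(h^{1-2\gamma}/\log^4h)\bigr)=e^{o(\ell)}.$$
Therefore the number of hyperedges in $T$ is at most
$$e^{o(\ell)}\binom{3K}\ell\le e^{o(\ell)}(3/10)^\ell\lambda\le e^{-\ell}\lambda .\qquad\square$$

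### 5.3 Private CI for Hard Queries: Lower Bound

**Theorem 5.4.** *Fix a hard query, $\varepsilon\in(0,1]$, and $\gamma\in(0,1/2)$. Suppose there is a polynomial-time $\varepsilon$-DP $(1-1/n)$-CI with overhead $\rho=\exp((\log n)^{1-2\gamma})$. Then 3SAT with $s$ clauses can be decided with bounded error in time $\exp(s^{1-\gamma}\,\mathrm{polylog}\,s)$.*

*Proof.* Let $c\ge1$ be the constant in the overhead guarantee. Apply Lemmas 5.2 and 5.3, and reject if there are no hyperedges. Otherwise, build $D$ and $W$ by Lemma 5.1. Put $n=\lceil\exp(5h^{1-\gamma})\rceil$, so that $|D|\le n$ for large $h$. Run the mechanism on $D$, and accept if the width is at least $\lambda W$. The total time is $\exp(O(h^{1-\gamma}))$. Below we condition on the event in Lemma 5.3.

In the YES case, some $D'\subseteq D$ has $d(D,D')\le10K$ and $Q(D)-Q(D')\ge\lambda W$. By group privacy, the interval computed on $D$ contains both $Q(D)$ and $Q(D')$ except with probability
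$$(1+e^{10K\varepsilon})/n=o(1),$$
because $K=o(\log n)$. So we accept with probability $1-o(1)$.

In the NO case, $\log^cn\le h^c$ and $e^{-\ell}\lambda\ge1$. With probability at least $0.9$, the width is at most
$$\rho\bigl(1+\omega(D,h^c)\bigr)\le\rho\,h^{O(1)}e^{-\ell}\lambda W.$$
Now $\log\rho=O(h^{(1-\gamma)(1-2\gamma)})=o(\ell)$. So this width is less than $\lambda W$, and we reject. □

*Proof of Theorem 1.1(3).* A mechanism contradicting part 3 satisfies the hypothesis of Theorem 5.4 for some $\gamma\in(0,1/2)$. It remains to pass from clauses to variables.

The quantitative sparsification lemma [5] writes a 3CNF formula on $\nu$ variables, in time $2^{\xi\nu}\mathrm{poly}(\nu)$, as a disjunction of at most $2^{\xi\nu}$ 3CNF formulas with $\nu\cdot\mathrm{poly}(1/\xi)$ clauses each. Take $\xi=\nu^{-\gamma'}$, where $\gamma'>0$ is sufficiently small compared with $\gamma$. Decide each formula by Theorem 5.4, repeating $O(\nu)$ times to reduce the error. The total time is $2^{\nu^{1-\Omega(1)}}$, which contradicts randomized Almost-ETH. □

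*Remark.* To exclude polylogarithmic overhead, a weaker assumption suffices. Taking $\gamma$ close to $1/2$, we only need that for some $\delta>0$, 3SAT with $s$ clauses has no randomized algorithm running in time $\exp(O(s^{1/2+\delta}))$.

*Remark.* Privacy enters the proof only through group privacy, as in the robustness argument of Georgiev and Hopkins [13]. The lower bound therefore also holds under $(\varepsilon,\delta)$-DP with $\delta\le1/n$. The additional failure probability is at most $10Ke^{10K\varepsilon}\delta=o(1)$.

## 6 CONCLUSION AND FUTURE WORK

For distinct counts over self-join-free CQs, accurate private answers and upper confidence bounds can always be computed in polynomial time. Under randomized Almost-ETH, comparably accurate high-confidence intervals can be computed in polynomial time exactly when the query has no hard atom.

Our results are theoretical. We have not optimized the polylogarithmic factors or the polynomial running times, and we have not implemented the mechanisms. The dichotomy assumes that there are no self-joins, that all relations are private, and that new values may be inserted. Dropping any of these assumptions may move the boundary. It also remains to find the exact dependence of the overhead on $\beta$ for hard queries, between the constant confidence of Theorem 3.4 and the high confidence of Theorem 5.4.
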